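\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\title{The Asymptotically Exact Worst-Case Coflow Completion Time of a Hybrid Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hybrid switch combines an optical circuit switch, which stops for a time
$\delta$ at every reconfiguration, with a packet switch running at $\alpha$
times the circuit rate. Coflow schedulers for it are analyzed through two
parameters: the largest port load $\rho$ and the largest number $\tau$ of
flows at a port. We ask how long a coflow with these parameters can take when
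it is scheduled optimally. For direct routing, an unrestricted number of
ports, and any fixed $\alpha\ge0$ and $x=\tau\delta/\rho$, we determine the
answer up to a factor $1+O(\tau^{-1/2})$. At unit circuit rate it is
$\rho+\sqrt{\rho\tau\delta}+\tau\delta$ when $\alpha=0$, and $\rho/(\alpha+\eta)$
with $\eta=(\sqrt{1+x/4}-\sqrt{x/4})^2$ when $\alpha\ge3-2\sqrt2$. A
one-variable maximization covers all rates. The bound is attained by a
deterministic algorithm whose configuration durations are fixed before the
demand matrix is seen. The same arguments give the limiting trade-off between
speedup and configurations in an $N$-port circuit switch: for each fixed
$c\ge3/2$, the optimal speedup with $cN$ configurations tends to
$1+1/(4(c-1))$. With $2N$ configurations this is $5/4$, where the classical
DOUBLE algorithm uses $2$.
\end{abstract}

\section{Introduction}

A stage of a data-parallel job ends only when a whole group of flows, called a
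\textit{coflow} \cite{coflow}, has been delivered. The time this takes is the
coflow completion time (CCT). In a hybrid-switched data center network, the
flows are shared between a fast optical circuit switch (OCS), which pays a
delay $\delta$ for each configuration, and a slower electrical packet switch
(EPS). Throughout, the circuit rate is $1$ and the packet rate is $\alpha$. We
write $\rho$ for the largest port load and $\tau$ for the largest number of
flows at a port.

Guarantees for an OCS alone have a long history. The DOUBLE algorithm of Towles
and Dally \cite{towles} serves any $N\times N$ demand with $2N$ configurations
of total duration $2\rho$. They also showed that the worst-case duration with
$N$ configurations is $\Theta(\rho\log N)$. ADJUST \cite{adjust} and ADAPT
\cite{adapt} tune the slot length, and SRF \cite{adapt} refines the treatment
of the residues. Their common step splits each flow into full slots and one
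residue. It gives duration $(1+1/(c-1))\rho$ with $c\tau$ configurations, and
hence a CCT of $\rho+2\sqrt{\rho\tau\delta}+\tau\delta$. Approximation ratios
of $2$ \cite{crescenzi,reco} and, for integer data, $2-1/(\delta+1)$
\cite{afrati} are also known.

Less is known once the EPS is added. Solstice \cite{solstice} and 2-hop Eclipse
\cite{twohop} are heuristics for the completion time. The guarantees in
\cite{eclipse,schwartz} concern the total volume sent in a fixed window. Recent
work treats parallel switches \cite{spectra,kcore,chen}. Our starting point is
the paper of Wang, Shen and Tian \cite{wang}. They round flows to multiples of
one slot length (\textit{Regularization} \cite{reco}) and move traffic to the
EPS until both switches finish together (\textit{Migrating}). Their $O(\tau)$
approximation ratio comes from comparing the bounds
\begin{equation}\label{eq:old}
\frac{\rho+\delta}{1+\alpha}\qquad\text{and}\qquad
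\frac{2(\rho+\tau\delta)}{1+\alpha}.
\end{equation}

This raises a question about the switch itself: \textit{what is the smallest
completion time that can be promised to every coflow with parameters $\rho$ and
$\tau$?} The answer is the best bound of this kind that any scheduler can have,
and it tells a designer what a given packet rate is worth. To our knowledge it
has not been published for any $\alpha$. Our contributions are as follows.
\begin{itemize}
\item We give a formula $\Psi$, Eq.~\eqref{eq:psi}, for the worst-case optimal
CCT over switches of all sizes. For $\tau\ge8$ and all $\rho,\delta,\alpha$, the
true value lies between $\Psi-5u$ and $\Psi+(4\sqrt\tau+13)u$, where
$u=\delta+\sqrt{\rho\delta/\tau}$ (Theorem~\ref{thm:main}). For fixed $\alpha$
and $\tau\delta/\rho$, we have $u=O(\Psi/\tau)$.
\item We attain the upper bound with durations that do not depend on the demand
matrix. Above a threshold packet rate, which never exceeds
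$3-2\sqrt2\approx0.172$, a single duration suffices and the error is at most
$28u$. Below it, we add a staircase of shorter durations and migrate its lowest
steps to the EPS.
\item We show that the formula is asymptotically exact already for $N=\tau$
ports if $\alpha\ge1/14$ or $\tau\delta\le\rho$ (Theorem~\ref{thm:dense}). This
includes the rate ratio $1/10$ used in \cite{wang}.
\item For an OCS alone and $\tau\to\infty$, we show that the worst gap between
the optimum and the standard lower bound $\rho+\tau\delta$ tends to $3/2$. We
also find the limiting speedup with $c\tau$ configurations for each fixed
$c>1$, and with $cN$ configurations for each fixed $c\ge3/2$
(Corollaries~\ref{cor:gap} and~\ref{cor:speed}).
\end{itemize}

Section~II gives the model and the formula, and Section~III the algorithm.
Section~IV contains the proofs. Section~V compares the formula numerically with
earlier bounds, and Section~VI concludes.

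\section{Model and Problem Formulation}

\subsection{System Model}

We use the all-stop, direct-routing model of \cite{solstice,wang}. A coflow is a
non-negative $N\times N$ matrix $D$, and a \textit{line} is a row or a column.
Demands are measured in circuit transmission time, so that $\alpha=r_p/r_c$ for
link rates $r_p$ and $r_c$.

A schedule consists of $L\ge1$ permutation matrices $P_l$, durations $t_l\ge0$,
and a residual matrix $E\ge0$ for the EPS, such that
\begin{equation}\label{eq:cover}
E+\sum_{l=1}^{L}t_lP_l\ge D .
\end{equation}
Let $S=\sum_l t_l$ and let $C$ be the largest line sum of $E$. The CCT of the
schedule is the least $T$ with
\begin{equation}\label{eq:cct}
S+L\delta\le T,\qquad C\le\alpha T .
\end{equation}
Requiring $T=S+L\delta$, as in \cite{wang}, gives the same optimum, because a
configuration can be lengthened. We denote the minimum CCT by $\OPT(D)$ and
write $y^+=\max\{y,0\}$.

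\subsection{Problem Formulation}

Let $\rho,\delta>0$ and $\alpha\ge0$, and let $\tau\ge8$ be an integer. The class
$\DD(\rho,\tau)$ consists of the demand matrices, of any order, in which every
line has sum at most $\rho$ and at most $\tau$ non-zero entries.

\textit{Problem (Worst-Case CCT):} Determine
\[
W=\sup\{\OPT(D):D\in\DD(\rho,\tau)\}.
\]

To state the answer, put
\begin{equation}\label{eq:b}
b(a)=\sqrt{\delta(\rho/\tau-a)},\qquad 0\le a<\rho/\tau .
\end{equation}
Let $a^*$ be the unique solution of $b(a)=a$. Then $a\le b(a)$ on $[0,a^*]$.
Define
\begin{gather}
F(a)=\rho+\tau\delta+\tau b(a),\qquad G(a)=1+\alpha+\alpha\delta/a,\notag\\
\Psi=\sup_{0<a\le a^*}\frac{F(a)}{G(a)} .\label{eq:psi}
\end{gather}
The ratio $\Psi/\rho$ depends only on $\alpha$ and $x=\tau\delta/\rho$.

Put $\theta=\tau a^*/\rho\in(0,1)$ and $\eta=1-\theta$. The equation
$b(a^*)=a^*$ reads $\theta^2=x\eta$, which gives
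\begin{gather}
\eta=\bigl(\sqrt{1+x/4}-\sqrt{x/4}\bigr)^2,\label{eq:eta}\\
F(a^*)=\rho/\eta,\qquad 1+\delta/a^*=1/\eta .\label{eq:star}
\end{gather}
The threshold packet rate is
\begin{equation}\label{eq:thr}
\alpha^*=\frac{\theta\eta}{2-\theta}
=3-(2-\theta)-\frac{2}{2-\theta}\le3-2\sqrt2 .
\end{equation}
Table~\ref{tab:not} collects the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab:not}
\centering
\begin{tabular}{lp{0.72\linewidth}}
\toprule
Symbol & Meaning\\
\midrule
$\rho,\ \tau$ & Bounds on the sum and the number of non-zeros of a line\\
$\delta,\ \alpha$ & Reconfiguration delay and relative packet rate\\
$L,\ S,\ C$ & Number of configurations, their total duration, and the EPS load\\
$W,\ \Psi$ & Worst-case optimal CCT and its formula\\
$x$ & $\tau\delta/\rho$\\
$u$ & Error unit $\delta+\sqrt{\rho\delta/\tau}$, which is at least $\delta+b(a)$\\
\bottomrule
\end{tabular}
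\end{table}

\section{The Algorithm}

\subsection{Decomposition into Pieces}

By K\"onig's edge-coloring theorem, a non-negative integer square matrix with
line sums at most $m$ is dominated by a sum of $m$ permutation matrices.
Suppose that each flow is covered by \textit{pieces} of a few standard lengths.
If no line contains more than $m$ pieces of length $t$, then $m$ configurations
of duration $t$ carry all pieces of that length.

The algorithms of \cite{towles,adjust,reco} use one length and round every flow
up, which can waste a whole piece per flow. We instead give each flow a
probability distribution over several ways of being covered. We then choose one
way per flow, deterministically, so that no line uses much more than its
expected number of pieces of any length.

\subsection{Scheduling Algorithm}

Algorithm~\ref{alg} has four operations: \textit{Balancing}, \textit{Cutting},
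\textit{Decomposing} and \textit{Migrating}. The last is adapted from
\cite{wang}.

\begin{algorithm}[t]
\caption{Scheduling with Demand-Independent Durations}\label{alg}
\begin{algorithmic}[1]
\Require $\rho,\tau,\delta,\alpha$ and $D\in\DD(\rho,\tau)$
\Ensure configurations $(P_l,t_l)$ and a residual matrix $E$
\State $(a,\beta)\gets$ \textit{Balancing}; $b\gets b(a)$; $s\gets2b$
\If{$\alpha<\alpha^*$}
\State apply staircase \textit{Cutting} to every flow
\State $(P_l,t_l)\gets$ \textit{Decomposing}
\State $E\gets$ \textit{Migrating}, which shortens some $t_l$
\Else
\State apply uniform \textit{Cutting} to every flow
\State $(P_l,t_l)\gets$ \textit{Decomposing}
\State $E\gets(D-\sum_l t_lP_l)^+$
\EndIf
\end{algorithmic}
\end{algorithm}

\subsubsection{Balancing}
With $b=b(a)$, the target values of $L$, $S$ and $C$ are
\begin{equation}\label{eq:target}
\begin{aligned}
\bar L&=\beta\rho/(2b)+\tau(1-a/b),\\
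\bar S&=\beta\rho+\tau(b^2-a^2)/(2b),\\
\bar C&=(1-\beta)\rho+\beta\tau a^2/(2b).
\end{aligned}
\end{equation}
If $\alpha<\alpha^*$, we set $\beta=1$ and choose $a\in[0,a^*)$. Otherwise we
set $a=a^*$ and choose $\beta\in(0,1]$. In both cases the choice satisfies
\begin{equation}\label{eq:bal}
\bar C=\alpha(\bar S+\delta\bar L).
\end{equation}
Lemma~\ref{lem:bal} shows that this scalar equation has a solution. It does not
involve $D$.

\subsubsection{Cutting}
A piece of length $s=2b$ is called \textit{long}.

\textit{Staircase Cutting} also uses \textit{short} pieces of lengths
$h,2h,\dots,Kh$, where $K=\lceil\sqrt\tau/2\rceil$ and $h=b/K$. Write a non-zero
entry as $d=ns+r$, with $n$ an integer and $0<r\le s$. Let
$i=\lceil r/h\rceil\in\{1,\dots,2K\}$. The entry receives $n$ long pieces and
one of the following options:
\begin{itemize}
\item one more long piece, with probability $(i-1)/(2K)$;
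\item the two pieces $jh$ and $j'h$, with probability $1/(2K)$ for each ordered
pair $(j,j')\in\{1,\dots,K\}^2$ with $j+j'=i$;
\item the single piece $jh$, with probability $1/K$ for each $j$ with
$i\le j\le K$.
\end{itemize}
Every option covers $r$.

\textit{Uniform Cutting} uses only long pieces. Put
$\beta'=\min\{1,\beta+4s/\rho\}$ and $\gamma=8/\tau$. For a non-zero entry $d$,
let $\xi=\beta'd/s+\gamma$. The options are $\lfloor\xi\rfloor$ and
$\lfloor\xi\rfloor+1$ pieces, with the probabilities that make the mean $\xi$.
Whatever is left uncovered goes to the EPS.

\subsubsection{Decomposing}
We select one option per entry by Lemma~\ref{lem:round} and apply K\"onig's
theorem to each length separately. After staircase \textit{Cutting} we use
$\lfloor\rho/s\rfloor+4$ long configurations and $m=\lfloor\tau/K\rfloor+4$
configurations of each short length. After uniform \textit{Cutting} we use
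$\lfloor\bar L\rfloor+14$ long configurations.

\subsubsection{Migrating}
We remove a total duration of $\bar C$ from the short configurations, shortest
first, and delete those whose duration becomes zero. If $\varepsilon_l$ is
removed from $P_l$, we set $E=\sum_l\varepsilon_lP_l$. In \cite{wang} a single
configuration is shortened. Here the EPS also saves reconfigurations, since it
absorbs roughly all configurations shorter than $a$.

\subsubsection{Example}
For $K=2$ and $h=1$, a long piece has length $4$, and the staircase options are
as follows.
\begin{center}
\begin{tabular}{cl}
\toprule
Residue $r$ & Pieces (probability)\\
\midrule
$(0,1]$ & $1$ $(1/2)$;\quad $2$ $(1/2)$\\
$(1,2]$ & $4$ $(1/4)$;\quad $1+1$ $(1/4)$;\quad $2$ $(1/2)$\\
$(2,3]$ & $4$ $(1/2)$;\quad $1+2$ $(1/2)$\\
$(3,4]$ & $4$ $(3/4)$;\quad $2+2$ $(1/4)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, either short length is used $1/2$ times on average, and the long
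piece has probability below $r/4$. Thus a port's use of short pieces is
governed by its number of flows, and its use of long pieces by its load.

Given $(a,\beta)$, the number of arithmetic operations of Algorithm~\ref{alg} is
polynomial in $N$, $\tau$ and $L$. The list of durations is the same for every
$D\in\DD(\rho,\tau)$.

\section{Theoretical Analysis}

We first bound $W$ from below, then analyze Algorithm~\ref{alg}, and finally
combine the two.

\subsection{Lower Bound}

A single line can always be served in time $\rho+\tau\delta$, so a tight bound
must use the interaction between lines. We capture it by weak duality, with
prices that depend on the duration of a configuration.

\begin{lemma}\label{lem:price}
Give each entry $e$, of size $d_e$, a weight $w_e\ge0$. Give each line $v$ a
function $\pi_v(t)\ge0$ and a number $\mu_v\ge0$. Suppose that for every
non-zero entry $e$, with row $v$ and column $v'$, and all $t\ge0$,
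\[
w_e\min\{t,d_e\}\le\pi_v(t)+\pi_{v'}(t),\qquad w_e\le\mu_v+\mu_{v'} .
\]
Then every schedule satisfies
\[
\sum_ew_ed_e\le\sum_v\Bigl(\mu_vC+\sum_l\pi_v(t_l)\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:cover}, $d_e\le E_e+\sum_{l:\,e\in P_l}\min\{t_l,d_e\}$. Multiply
by $w_e$ and sum over the non-zero entries. Each $P_l$ meets each line once,
and each line of $E$ has sum at most $C$.
\end{IEEEproof}

Let $k$ and $p$ be positive integers, let $0<y\le\rho/k$, and put
$R_y=\rho-ky$. A \textit{block} $B(y,p)$ has $p$ rows. Each row contains $k$
\textit{light} entries equal to $y$, and \textit{heavy} entries of total $R_y$.
The heavy entries lie in $\lceil pR_y/\rho\rceil$ columns of their own. They
are placed row by row, filling one column to $\rho$ before starting the next.
So a row has at most two heavy entries and, if $R_y>0$, a heavy column has at
most $\rho/R_y+2$.

Now take any $0<a\le b$ with $R=\rho-ka>0$; here $b$ need not equal $b(a)$. We
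use two types of matrices, padded with zeros to be square.

\textbf{Type I} requires $kb\le\rho$. It consists of the blocks $B(a,p)$ and
$B(b,p)$ on disjoint rows. The light entries may lie in any columns other than
the heavy ones.

\textbf{Type II} requires $b=a+R/g$ for an integer $1\le g<k$, and that $k-g$
divides $p$. Split the rows of $B(a,p)$ into groups of $k-g$. The light entries
of each group fill $k$ \textit{link} columns that belong to this group alone.
Each link column also receives $g$ entries equal to $b$, each in a new row. A
link column therefore has $k$ non-zero entries, with sum $ka+R=\rho$.

\begin{lemma}\label{lem:hard}
For any schedule of a matrix of Type I or II, the number $Q=L+C/a$ satisfies
$Q\ge k$ and
\begin{equation}\label{eq:key}
S+C+\frac{kb^2}{R}(Q-k)\ge\rho+kb-\Bigl(1+\frac{kb}{R}\Bigr)\frac Sp .
\end{equation}
If moreover $kb^2\le\delta R$, its completion time $T$ satisfies
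\begin{equation}\label{eq:keyT}
\Bigl(G(a)+\frac{1+kb/R}{p}\Bigr)T\ge\rho+k\delta+kb .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The light entries of one row of $B(a,p)$ give $ka\le C+La$, that is, $Q\ge k$.
Put
\[
X=\sum_l(t_l-b)^+,\qquad Y(y)=C+\sum_l\min\{t_l,y\}.
\]
Then $X\le S$, $X+Y(b)=S+C$ and $Y(a)\le aQ$. For $0<y\le b$, let
\[
\phi_y(t)=(b/y)\min\{t,y\}\ge\min\{t,b\}.
\]
In what follows, weights and prices that are not mentioned are zero.

\textit{Type I.} Consider $B(y,p)$ with $y\in\{a,b\}$. Give its light entries
weight $b/y$ and its heavy entries weight $1$. Give its rows $\pi=\phi_y$ and
$\mu=b/y$, and its heavy columns $\pi(t)=(t-b)^+$. Since
$\phi_y(t)+(t-b)^+\ge t$, Lemma~\ref{lem:price} applies. Dividing by $p$,
\[
kb+R_y\le\frac byY(y)+\Bigl(\frac{R_y}{\rho}+\frac1p\Bigr)X .
\]
For $y=b$ and $y=a$, respectively, this yields
\begin{align*}
\rho&\le S+C-(kb/\rho)X+X/p,\\
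kb+R&\le bQ+(R/\rho)X+X/p .
\end{align*}
Adding $kb/R$ times the second inequality to the first gives \eqref{eq:key}.

\textit{Type II.} Put $\nu=g\rho/((k-g)R)$. Give the entries in the new rows
weight $1$, the light entries weight $(1+\nu)b/a$, and the heavy entries weight
$\nu$. Use the following prices.
\begin{center}
\begin{tabular}{lcc}
\toprule
Line & $\pi(t)$ & $\mu$\\
\midrule
link column & $\phi_b(t)$ & $1$\\
block row & $(1+\nu)\phi_a(t)-\phi_b(t)$ & $(1+\nu)\frac ba-1$\\
heavy column & $\nu(t-b)^+$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The conditions of Lemma~\ref{lem:price} hold with equality for the non-zero
entries of the link columns. They hold for the heavy entries because a block
row has $\pi(t)\ge\nu\min\{t,b\}$ and $\mu\ge\nu$. Note that
$(k-g)\nu R=g\rho$ and
\[
(k-g)(1+\nu)=k+gka/R=kgb/R .
\]
Hence, after division by the number of groups, Lemma~\ref{lem:price} gives
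\[
kgb+\frac{k^2gb^2}{R}+g\rho
\le gY(b)+\frac{kgb^2}{R}Q+gX+\frac{g\rho X}{Rp}.
\]
Dividing by $g$ and using $\rho/R=1+ka/R\le1+kb/R$ gives \eqref{eq:key}.

Finally, suppose that $kb^2\le\delta R$. By \eqref{eq:cct} and $Q\ge k$,
\begin{align*}
G(a)T&\ge S+C+\delta Q\\
&\ge S+C+(kb^2/R)(Q-k)+k\delta .
\end{align*}
Now \eqref{eq:keyT} follows from \eqref{eq:key} and $S\le T$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
$W\ge\Psi-5u$.
\end{lemma}
\begin{IEEEproof}
Fix $a\in(0,a^*]$, and put $b=b(a)$, $k=\tau-2$ and $R=\rho-ka$. Then
$kb^2\le\delta(\rho-\tau a)\le\delta R$. We apply Lemma~\ref{lem:hard} with a
number $b'\in[a,b]$ in place of $b$.

If $b\le\rho/\tau$, take Type I with $b'=b$. Otherwise $b>\rho/\tau>a$, and we
put $g=\lceil R/(b-a)\rceil$. There are two cases.
\begin{itemize}
\item If $g\ge k$, then $(k-1)(b-a)<R$, so $(k-1)b<\rho$. Take Type I with
$b'=\rho/\tau$. Then $k(b-b')\le kb\,(1-(k-1)/\tau)\le3b$.
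\item If $g<k$, take Type II with $b'=a+R/g$. From $g\le R/(b-a)+1$ we get
$R/g\ge(b-a)-(b-a)^2/R$. Hence $k(b-b')\le kb^2/R\le\delta$.
\end{itemize}
In Type I, put each light entry in a column of its own. Every block $B(y,p)$
that we use has $y\le\rho/\tau$, so $R_y\ge2\rho/\tau$. Its rows have at most
$k+2=\tau$ non-zero entries, and its heavy columns have at most
$\tau/2+2\le\tau$. Thus the matrix lies in $\DD(\rho,\tau)$.

Letting $p\to\infty$ in \eqref{eq:keyT},
\begin{align*}
G(a)W&\ge\rho+k\delta+kb'\\
&\ge F(a)-2\delta-2b-\max\{3b,\delta\}\ge F(a)-5u .
\end{align*}
Divide by $G(a)\ge1$ and take the supremum over $a$.
\end{IEEEproof}

\subsection{Upper Bound}

The next lemma is a standard form of the rounding theorems of Beck and Fiala
\cite{beck} and Karp et al.\ \cite{karp}. Rounding of this kind was applied to
switch scheduling in \cite{jahanjou}. We include the short proof.

\begin{lemma}\label{lem:round}
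Suppose that each of finitely many items has a probability distribution on
finitely many options. Each option uses non-negative amounts of some resources,
at most $\Delta$ in total. Then one can choose, in polynomial time, one option
per item so that the use of each resource exceeds its expectation by at most
$\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $\lambda_o$ be the current probability of option $o$, and let $A_{ro}$ be
its use of resource $r$. Let $\mathcal F$ be the set of options with
$0<\lambda_o<1$. We release $r$ permanently as soon as
$\sum_{o\in\mathcal F}A_{ro}(1-\lambda_o)\le\Delta$.

Suppose that $\mathcal F$ is non-empty and meets $I$ items. Then
$\sum_{o\in\mathcal F}(1-\lambda_o)=|\mathcal F|-I>0$, so fewer than
$|\mathcal F|-I$ resources are unreleased. Hence some non-zero direction
supported on $\mathcal F$ preserves the total probability of each item and the
expected use of each unreleased resource. Move along it until $\mathcal F$
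shrinks, and repeat.

Each resource keeps its initial expected use until it is released. Afterwards
only options that were then in $\mathcal F$ change, so its use grows by at most
$\Delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:bal}
Balancing has a solution with $\bar S+\delta\bar L=\Psi$. If $\alpha>0$, every
solution has this property, and satisfies $a>0$ and $\Psi=F(a)/G(a)$.
\end{lemma}
\begin{IEEEproof}
If $\alpha=0$, the solution is $(a,\beta)=(0,1)$. Then
$b=\sqrt{\rho\delta/\tau}$ and $\bar S+\delta\bar L=F(0)=\Psi$.

Let $\alpha>0$. The continuous function $\bar C-\alpha(\bar S+\delta\bar L)$ of
$(a,\beta)$ is negative at $(0,1)$ and positive at $(a^*,0)$. At $(a^*,1)$ we
have $\bar C=\theta\rho/2$ and
$\bar S+\delta\bar L=\rho(2-\theta)/(2\eta)$, so its sign is that of
$\alpha^*-\alpha$. Hence a solution exists in the prescribed range, and every
solution has $a>0$.

We claim that
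\begin{equation}\label{eq:id}
\bar S+\delta\bar L+(1+\delta/a)\bar C=F(a).
\end{equation}
For $\beta=1$, we have $\bar S+\bar C=\rho+\tau b/2$ and, by \eqref{eq:b},
\[
\delta\Bigl(\bar L+\frac{\bar C}{a}\Bigr)
=\tau\delta+\frac{\delta(\rho-\tau a)}{2b}=\tau\delta+\frac{\tau b}{2}.
\]
For $a=a^*$, the left side of \eqref{eq:id} is affine in $\beta$. It equals
$F(a^*)$ at $\beta=1$ by the above, and at $\beta=0$ by \eqref{eq:star}. This
proves the claim. With \eqref{eq:bal} it gives $\bar S+\delta\bar L=f$, where
$f=F(a)/G(a)$.

It remains to show that $f=\Psi$. Let $a'\in(0,a^*]$ and $b'=b(a')$. Since
$\alpha f=\bar C$ and $b'^2-b^2=\delta(a-a')$,
\[
F(a')-fG(a')=\delta(a-a')\Bigl(\frac{\tau}{b+b'}-\frac{\bar C}{aa'}\Bigr).
\]
We have $\bar C\ge\tau a^2/(2b)$, because $\tau a^2/(2b)<\rho$, and equality
holds if $\beta=1$. If $a'<a$, then $b'>b$ and the last factor is negative. If
$a'>a$, then $a<a^*$, so $\beta=1$; since $b'<b$, the last factor is positive.
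In both cases $F(a')\le fG(a')$.
\end{IEEEproof}

Staircase \textit{Cutting} leads to $M=mK\ge\tau$ short configurations. Put
$\omega=M+m-\tau$. Then
\begin{equation}\label{eq:omega}
\omega\le4K+\tau/K+4\le4\sqrt\tau+8 .
\end{equation}

\begin{lemma}\label{lem:stair}
For any $b>0$ and $D\in\DD(\rho,\tau)$, staircase Cutting and Decomposing cover
$D$ by $\lfloor\rho/(2b)\rfloor+4$ long configurations and $M$ short ones. The
short ones have total duration $b(\tau+\omega)/2$.
\end{lemma}
\begin{IEEEproof}
If $i\le K$, there are $i-1$ ordered pairs and $K-i+1$ single pieces. If $i>K$,
there are $2K-i+1$ ordered pairs and no single piece. In both cases the
probabilities of the options sum to $1$.

Since $(i-1)h<r$, the expected number of long pieces of the entry is
$n+(i-1)/(2K)\le d/s$. A length $jh$ with $j\ge i$ occurs only as a single
piece. A length $jh$ with $j<i$ occurs in at most one pair as the first member
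and in at most one as the second. Either way its expected number is at most
$1/K$. So a line has, in expectation, at most $\rho/s$ long pieces and at most
$\tau/K$ pieces of each short length.

Take one resource for each line and each length. Apart from the $n$ fixed long
pieces, an option has at most two pieces, and each lies in two lines.
Lemma~\ref{lem:round} with $\Delta=4$ and K\"onig's theorem give the stated
numbers of configurations. The short durations sum to
$mhK(K+1)/2=b(M+m)/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:slow}
If $\alpha<\alpha^*$, Algorithm~\ref{alg} has CCT at most
$\Psi+(4\sqrt\tau+13)u$.
\end{lemma}
\begin{IEEEproof}
Here $\bar C=\tau a^2/(2b)\le\tau b/2$, so \textit{Migrating} is possible by
Lemma~\ref{lem:stair}. It preserves \eqref{eq:cover} and gives
$C=\bar C=\alpha\Psi$.

The $q$-th shortest configuration, for $q\le M$, has duration
$\lceil q/m\rceil h\le(q-1+m)b/M$. The $q$ shortest ones thus have total
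duration at most $b(q+m)^2/(2\tau)$, which is at most $\bar C$ if
$q+m\le\tau a/b$. Hence at least $\tau a/b-m-1$ configurations are deleted, and
\[
L\le\bar L+\omega+5,\qquad S\le\bar S+(\omega/2+8)b .
\]
The claim follows from Lemma~\ref{lem:bal}, \eqref{eq:omega} and
$\delta+b\le u$.
\end{IEEEproof}

\begin{lemma}\label{lem:fast}
If $\alpha\ge\alpha^*$, Algorithm~\ref{alg} has CCT at most $\Psi+28u$.
\end{lemma}
\begin{IEEEproof}
Consider a non-zero entry $d=sy$ and put $n=\lfloor\xi\rfloor$. We claim that
its expected uncovered part, in units of $s$, is at most
\begin{equation}\label{eq:res}
(1-\beta')y+(\beta'-\gamma)^+/4 .
\end{equation}
This part is $0$ if $y\le n$, and it is $y-\xi\le(1-\beta')y$ if $y\ge n+1$.
Otherwise $y=n+\varphi$ with $0<\varphi<1$, and it equals
\begin{align*}
\varphi(n+1-\xi)
&=(1-\beta')\varphi(n+1)+\varphi(\beta'-\gamma-\beta'\varphi)\\
&\le(1-\beta')y+\varphi(1-\varphi)(\beta'-\gamma).
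\end{align*}
This proves \eqref{eq:res}.

Give each line two resources. The option with $n+1$ pieces uses one unit of the
first resource in both lines of the entry. The option with $n$ pieces uses
$(y-n)^+-(y-n-1)^+\le1$ units of the second resource in both lines. Apply
Lemma~\ref{lem:round} with $\Delta=2$. Each line then has at most
\[
\beta'\rho/s+\gamma\tau+2\le\beta\rho/s+14=\bar L+14
\]
pieces, and
\begin{equation}\label{eq:C}
C\le(1-\beta')\rho+\tau s(\beta'-\gamma)^+/4+2s .
\end{equation}

Since $s=2a^*$, the target load is $\bar C(\beta)=(1-\beta)\rho+\beta\tau s/4$.
Its slope in $\beta$ is at most $-\rho/2$, because $\tau s<2\rho$. If
$\beta'=1$, then $\gamma\le1$ shows that the right side of \eqref{eq:C} is
$\tau s/4=\bar C(1)\le\bar C(\beta)$. Otherwise $\beta'=\beta+4s/\rho$, and it
is at most $\bar C(\beta')+2s\le\bar C(\beta)$. So $C\le\alpha\Psi$.

Finally, $\bar S=s\bar L$, so the OCS finishes by time
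$(\bar L+14)(s+\delta)\le\Psi+28u$.
\end{IEEEproof}

\subsection{The Worst-Case Completion Time}

\begin{thm}\label{thm:main}
For all $\rho,\delta>0$, $\alpha\ge0$ and integers $\tau\ge8$,
\[
\Psi-5u\le W\le\Psi+(4\sqrt\tau+13)u\qquad\text{if }\alpha<\alpha^*,
\]
\[
\Psi-5u\le W\le\Psi+\min\{28,\,4\sqrt\tau+13\}\,u\quad\text{if }\alpha\ge\alpha^*.
\]
The upper bounds are met by schedules whose durations do not depend on $D$.
Moreover,
\[
\Psi=\begin{cases}
\rho+\sqrt{\rho\tau\delta}+\tau\delta&\text{if }\alpha=0,\\
\rho/(\alpha+\eta)&\text{if }\alpha\ge\alpha^*,
\end{cases}
\]
and the second case includes every $\alpha\ge3-2\sqrt2$. For fixed $\alpha$ and
$x$, $W=(1+O(\tau^{-1/2}))\Psi$.
\end{thm}
\begin{IEEEproof}
Lemmas~\ref{lem:lower}, \ref{lem:slow} and~\ref{lem:fast} give all the bounds
except $W\le\Psi+(4\sqrt\tau+13)u$ for $\alpha\ge\alpha^*$. This follows from
Lemma~\ref{lem:fast} when $\tau\ge15$.

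For $8\le\tau\le14$, we use a variant of uniform \textit{Cutting} with
$\gamma=4/\tau$ and $\beta'=\min\{1,\beta+2s/\rho\}$, and round by a network
flow as in \cite{shmoys}. In each line, sort the non-zero entries by decreasing
value of the gain $(y-n)^+-(y-n-1)^+\in[0,1]$. The row prefixes form one
laminar family and the column prefixes another, so their joint incidence matrix
is totally unimodular. Hence the probabilities of the larger options can be
rounded to $0$ or $1$ with an error below $1$ on every prefix. By summation by
parts, the uncovered load of a line exceeds its expectation by at most $s$. The
argument after \eqref{eq:C}, with $s$ in place of $2s$, again gives
$C\le\alpha\Psi$. Each line has at most $\bar L+7$ pieces, so the CCT is at most
$\Psi+14u\le\Psi+(4\sqrt\tau+13)u$.

The two closed forms follow from \eqref{eq:psi}, Lemma~\ref{lem:bal},
\eqref{eq:star} and \eqref{eq:thr}. The last claim holds because
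$u=\rho(x+\sqrt x)/\tau$ and $\Psi/\rho$ depends only on $\alpha$ and $x$.
\end{IEEEproof}

Thus, above the threshold, the worst case of a hybrid switch is asymptotically
that of a single packet switch of rate $r_p+\eta r_c$. The hard matrices in
Lemma~\ref{lem:lower} have many more than $\tau$ ports. In a wide range of
parameters this is unnecessary.

\begin{thm}\label{thm:dense}
Fix $x>0$ and $\alpha\ge0$ such that $x\le1$ or $\alpha\ge1/14$. Let $\tau=N$
and $\delta=x\rho/N$. As $N\to\infty$, the supremum of $\OPT(D)$ over
$N\times N$ matrices with line sums at most $\rho$ is $(1+o(1))\Psi$.
\end{thm}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, fix
$z\in(0,\theta]$. Put $a=z\rho/N$ and $b=b(a)=\zeta\rho/N$, where
$\zeta=\sqrt{x(1-z)}$.

Suppose that $\zeta\le1$. Take Type I with $p=\lfloor\sqrt N\rfloor$ and
$k=N-2p$. There are at most $2p$ heavy columns, so all light entries can share
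$k$ other columns. These have sums $p(a+b)\le2p\rho/N\le\rho$, and the matrix
fits in $N$ ports. We have $kb^2\le\delta R$ and $kb/R\le1/(1-z)$. Hence
\eqref{eq:keyT} gives $\OPT(D)\ge(1-o(1))F(a)/G(a)$.

If $x\le1$, then $\zeta\le1$ for every $z$, and we are done. If
$\alpha\ge1/14$, take the $z$ given by \textit{Balancing}, which can be chosen
independently of $N$. By Lemma~\ref{lem:bal} it suffices to show that
$\zeta\le1$.

Suppose that $\zeta>1$. Then $a\ne a^*$, so $\beta=1$. Substituting
$x=\zeta^2/(1-z)$ in \eqref{eq:target} gives $2\bar C/\rho=z^2/\zeta\le z^2$ and
\[
\frac{2\Psi}{\rho}=2+\zeta-\frac{z^2}{\zeta}+\frac{\zeta(1+2\zeta-2z)}{1-z}
\ge5-z^2+\frac1{1-z}.
\]
We have $1/(1-z)\ge\max\{4z,25z-15\}$. Also $5+4z>15z^2$ on $(0,2/3]$, and
$25z-10>15z^2$ on $(2/3,1)$. Therefore $2\Psi/\rho>14z^2$. This gives
$\alpha=\bar C/\Psi<1/14$, a contradiction.
\end{IEEEproof}

We finish with two consequences for an OCS alone. The first concerns the lower
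bound $\rho+\tau\delta$, against which Reco-Sin \cite{reco} guarantees a factor
of $2$.

\begin{cor}\label{cor:gap}
For $\alpha=0$ and $\tau\ge8$,
\[
\frac32-\frac5\tau\le\sup_{\rho,\delta}\frac{W}{\rho+\tau\delta}
\le\frac32+O(\tau^{-1/2}),
\]
and Algorithm~\ref{alg} meets the upper bound.
\end{cor}
\begin{IEEEproof}
For the upper bound, use $\sqrt{\rho\tau\delta}\le(\rho+\tau\delta)/2$ and
$\tau u\le\frac32(\rho+\tau\delta)$. For the lower bound, take
$\rho=\tau\delta$, so that $\Psi=3\rho$ and $u=2\rho/\tau$.
\end{IEEEproof}

The second concerns the problem of Towles and Dally \cite{towles}. The
\textit{speedup} of a schedule with $E=0$ is $S/\rho$.

\begin{cor}\label{cor:speed}
Fix $c>1$. As $\tau\to\infty$, the least speedup with which every
$D\in\DD(\rho,\tau)$ can be served in at most $c\tau$ configurations tends to
\[
1+\frac1{4(c-1)} .
\]
If $c\ge3/2$, the limit is the same when $D$ is restricted to order $N=\tau$.
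\end{cor}
\begin{IEEEproof}
For large $\tau$, apply Lemma~\ref{lem:stair} with $b$ given by
$\rho/(2b)=(c-1)\tau-\omega-4$. Then $L\le c\tau$ and
$S\le\rho+8b+b(\tau+\omega)/2$, which gives the upper bound.

For the lower bound, put $\zeta=1/(2(c-1))$ and $a=\rho/\tau^2$. If $c\ge3/2$,
then $\zeta\le1$, and we build the $\tau\times\tau$ matrix of Type I as in the
proof of Theorem~\ref{thm:dense}, with $b=\zeta\rho/\tau$. If $c<3/2$, we take
Type II with $k=\tau-2$, $g=\lceil k/\zeta\rceil$ and $p=\tau(k-g)$. For large
$\tau$ we have $g<k$, and the matrix lies in $\DD(\rho,\tau)$ as in
Lemma~\ref{lem:lower}.

In both cases $k/\tau\to1$, $R/\rho\to1$, $kb/\rho\to\zeta$ and $p\to\infty$.
With $C=0$ and $Q=L\le c\tau$, inequality \eqref{eq:key} gives
\[
\frac S\rho\ge1+\zeta-\zeta^2(c-1)-o(1)=1+\frac{1}{4(c-1)}-o(1).
\]
\end{IEEEproof}

\section{Numerical Evaluations}

Table~\ref{tab:num} evaluates the formulas in the limit $\tau\to\infty$ at fixed
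$x$. No simulation is involved. The value $\alpha=0.1$ corresponds to the
100~Gbps and 10~Gbps links of \cite{wang}.

\begin{table}[h]
\caption{Worst-Case CCT Divided by $\rho$, as $\tau\to\infty$}\label{tab:num}
\centering
\begin{tabular}{lrrrr}
\toprule
$x=\tau\delta/\rho$ & $0.01$ & $0.1$ & $1$ & $10$\\
\midrule
\multicolumn{5}{l}{\textit{Circuit switch alone, $\alpha=0$}}\\
Lower bound $1+x$ & 1.010 & 1.100 & 2.000 & 11.000\\
Exact limit $\Psi/\rho$ & 1.110 & 1.416 & 3.000 & 14.162\\
Upper bound $(1+\sqrt x)^2$ & 1.210 & 1.732 & 4.000 & 17.325\\
\midrule
\multicolumn{5}{l}{\textit{Hybrid switch, $\alpha=0.1$}}\\
Lower bound in \eqref{eq:old} & 0.909 & 0.909 & 0.909 & 0.909\\
Exact limit $\Psi/\rho$ & 0.995 & 1.205 & 2.084 & 5.437\\
Upper bound in \eqref{eq:old} & 1.836 & 2.000 & 3.636 & 20.000\\
\bottomrule
\end{tabular}
\end{table}

Both bounds in \eqref{eq:old} depend on the EPS only through the factor
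$1+\alpha$. Its true effect is larger. Adding $10\%$ of bandwidth in this form
divides the worst-case CCT by about $1.44$ at $x=1$ and by about $2.6$ at
$x=10$. For small switches, such as the ten-port switch simulated in
\cite{wang}, our error terms are too large to imply an improvement.

\section{Conclusions}

We determined the worst-case optimal CCT of an all-stop hybrid switch,
asymptotically in $\tau$, for every fixed packet rate and every fixed ratio
$\tau\delta/\rho$. One long duration and a truncated staircase of short
durations attain it. Hence adapting the durations to the demand matrix gains
nothing to leading order in the worst case.

Two questions remain open. We do not know whether the error $O(\sqrt\tau\,u)$
below the threshold can be reduced to $O(u)$. We have also not determined the
worst case for exactly $N=\tau$ ports when both $\alpha<1/14$ and
$\tau\delta>\rho$, nor the corresponding speedup for $1<c<3/2$.

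\begin{thebibliography}{99}
\bibitem{coflow} M. Chowdhury and I. Stoica, ``Coflow: A networking abstraction
for cluster applications,'' in \emph{Proc. ACM HotNets}, 2012.
\bibitem{towles} B. Towles and W. J. Dally, ``Guaranteed scheduling for switches
with configuration overhead,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5,
2003.
\bibitem{adjust} X. Li and M. Hamdi, ``On scheduling optical packet switches with
reconfiguration delay,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~21, no.~7, 2003.
\bibitem{adapt} B. Wu, K. L. Yeung, M. Hamdi, and X. Li, ``Minimizing internal
speedup for performance guaranteed switches with optical fabrics,''
\emph{IEEE/ACM Trans. Netw.}, vol.~17, no.~2, 2009.
\bibitem{crescenzi} P. Crescenzi, X. Deng, and C. H. Papadimitriou, ``On
approximating a scheduling problem,'' \emph{J. Comb. Optim.}, vol.~5, 2001.
\bibitem{reco} H. Tan \emph{et al.}, ``Regularization-based coflow scheduling in
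optical circuit switches,'' \emph{IEEE/ACM Trans. Netw.}, vol.~29, 2021.
\bibitem{afrati} F. Afrati, T. Aslanidis, E. Bampis, and I. Milis, ``Scheduling
in switching networks with set-up delays,'' \emph{J. Comb. Optim.}, vol.~9, 2005.
\bibitem{solstice} H. Liu \emph{et al.}, ``Scheduling techniques for hybrid
circuit/packet networks,'' in \emph{Proc. ACM CoNEXT}, 2015.
\bibitem{twohop} L. Liu, L. Gong, S. Yang, J. Xu, and L. Fortnow, ``Better
algorithms for hybrid circuit and packet switching in data centers,''
arXiv:1712.06634, 2017.
\bibitem{eclipse} S. Bojja Venkatakrishnan, M. Alizadeh, and P. Viswanath,
``Costly circuits, submodular schedules: Hybrid switch scheduling for data
centers,'' arXiv:1512.01271, 2015.
\bibitem{schwartz} R. Schwartz, M. Singh, and S. Yazdanbod, ``Online and offline
greedy algorithms for routing with switching costs,'' arXiv:1905.02800, 2019.
\bibitem{spectra} K. Liang, L. Qiao, I. Keslassy, and B. Lin, ``Scheduling
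parallel optical circuit switches for AI training,'' arXiv:2603.07373, 2026.
\bibitem{kcore} X. Wang, H. Shen, H. Tian, and Y. Tao, ``An $O(K)$-approximation
algorithm for scheduling coflows in $K$-core optical circuit switching
networks,'' arXiv:2604.22146, 2026.
\bibitem{chen} C.-Y. Chen, ``Constant-factor approximation for non-splitting
coflow scheduling in heterogeneous parallel networks via iterative
relaxation,'' arXiv:2610.39564, 2026.
\bibitem{wang} X. Wang, H. Shen, and H. Tian, ``Efficient coflow scheduling in
hybrid-switched data center networks,'' arXiv:2306.09713, 2023.
\bibitem{beck} J. Beck and T. Fiala, ```Integer-making' theorems,''
\emph{Discrete Appl. Math.}, vol.~3, 1981.
\bibitem{karp} R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V.
Vazirani, and V. V. Vazirani, ``Global wire routing in two-dimensional arrays,''
\emph{Algorithmica}, vol.~2, 1987.
\bibitem{jahanjou} H. Jahanjou, R. Rajaraman, and D. Stalfa, ``Scheduling flows
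on a switch to optimize response times,'' arXiv:2005.09724, 2020.
\bibitem{shmoys} D. B. Shmoys and \'E. Tardos, ``An approximation algorithm for
the generalized assignment problem,'' \emph{Math. Program.}, vol.~62, 1993.
\end{thebibliography}

\end{document}
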